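# Coordinate-Free Sensor Selection: The Price of Ignoring Rejected Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Ratio algorithm of Liu et al. selects k of N sensors after a change of basis computed from all N candidates. Its output is therefore independent of the coordinates of the n unknown parameters, but it can change when a rejected sensor is withdrawn. This article asks whether that side effect can be removed. We study deterministic rules that are coordinate-free, are unaffected by deleting rejected sensors, and guarantee some positive D-efficiency. For k = n, we prove that every such rule is exactly D-optimal, however weak its guarantee, and hence NP-hard to compute. Intractability persists for larger budgets. Unless NP ⊆ P/poly, no such rule with efficiency 1/poly(n) runs in polynomial time when $k\le n+n^{1-\delta}$, for any fixed δ > 0. Conversely, for k ≥ 2n − 1 we give such a rule with efficiency 1/k and complexity $\mathcal O(Nkn^2)$. For greedy procedures whose coordinate-free scores depend only on the candidate and the earlier picks, the threshold 2n − 1 is exact and unconditional.**

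***Index Terms*—Sensor selection, D-optimality, change of basis, independence of irrelevant alternatives, lower bounds.**

## I. Introduction

In D-optimal sensor selection, one chooses $k$ of $N$ linear measurements of an $n$-dimensional parameter to maximize the determinant of the Fisher information matrix (FIM). An optimal choice has two elementary properties. It stays optimal when the parameter is expressed in other coordinates, and it stays optimal when an unused candidate is withdrawn. We ask whether a fast approximate method can keep both.

### A. Related Prior Works

Conventional greedy methods [2], [3] score a candidate against the sensors already chosen. Deleting a rejected sensor does not affect them, but their first $n$ steps depend on the coordinates. Harman and Rosa [4] prove efficiency $1/n$ for the unregularized method at $k=n$, and note its invariance under rotations and dilations.

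Liu et al. [1] first transform the measurement vectors using the FIM of the whole ground set. Their `Ratio` algorithm is invariant under every invertible reparametrization. In exchange, rejected sensors influence its decisions. This trade motivates our question.

If neither property is required, efficiency $1/e$ is attainable in polynomial time [5], [6], and exchange methods approach efficiency one as $k/n$ grows [7], [8]. At $k=n$, exact optimization is NP-hard [9], as is achieving efficiency above a certain constant [10]. These hardness results say nothing about rules with weak guarantees.

The closest antecedents we know of are axiomatic. Among information functions, the determinant is singled out by the invariance of its ordering under reparametrization [11, Ch. 6]. That statement assumes that a criterion is being maximized. Nash [12] derived product maximization on convex sets from invariance, symmetry, Pareto optimality and independence of irrelevant alternatives. We borrow his idea of enlarging a problem until symmetry constrains the answer. Independence alone need not make a rule maximize any function [13], and we assume no criterion, continuity, monotonicity or symmetry among sensors. Axioms that force intractability are also known in voting [14], [15], with a different notion of consistency.

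### B. Contributions

Call a deterministic rule *admissible* if it is coordinate-free, is unaffected by deleting rejected sensors, and has positive worst-case D-efficiency $\gamma$.

1) For $k=n$, every admissible rule is exactly D-optimal (Theorem 2). Hence, unless P = NP, no polynomial-time algorithm is admissible for all budgets $k\ge n$.

2) Unless NP ⊆ P/poly, no polynomial-time admissible rule satisfies $(k-n+1)\log_2(2/\gamma)\le n^{1-\delta}$ for a fixed $\delta>0$ and all large $n$. Under the nonuniform exponential time hypothesis, the bound extends to $n/(\log n)^{c}$ for an absolute constant $c$ (Theorem 3).

3) For $k\ge2n-1$, an admissible rule with $\gamma=1/k$ costs $\mathcal O(Nkn^2)$ (Theorem 1). Thus the exponent of $n$ in the preceding bound on $k-n$ is optimal. Greedy procedures with coordinate-free scores that ignore the ground set need $k\ge 2n-1$ unconditionally (Proposition 1).

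Section II states the problem and Section III gives the algorithm. Section IV proves the lower bounds, Section V discusses them, and Section VI concludes.

*Notations:* Calligraphic letters denote lists of sensors or index sets. Sublists inherit their order, and $\mathcal C+\mathbf x$ is the sublist formed by $\mathcal C$ and the sensor $\mathbf x$. A sensor is named by its vector, but different entries of a list are different sensors even if their vectors agree. The standard basis vectors are $\mathbf e_i$.

## II. Problem Analysis and Statement

### A. Sensor Selection Based on Linear Models

A *pool* is a finite list $\mathcal N=(\boldsymbol\phi_1,\ldots,\boldsymbol\phi_N)$ of measurement vectors spanning $\mathbb R^n$. Under independent standard Gaussian noise, a sublist $\mathcal S$ has FIM
$$\mathbf F(\mathcal S)=\sum_{\boldsymbol\phi\in\mathcal S}\boldsymbol\phi\boldsymbol\phi^{\mathrm T}.$$

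A *basis* is a sublist of $n$ independent sensors. Its volume $\operatorname{vol}(\mathcal B)$ is the absolute value of their determinant, so $\det\mathbf F(\mathcal B)=\operatorname{vol}(\mathcal B)^2$. The largest volume of a basis of $\mathcal N$ is $\Delta(\mathcal N)$. An *exchange* replaces one member of a basis by another sensor of the pool. A basis is *exchange-optimal* if no exchange increases its volume.

Two lists $(\boldsymbol\phi_i)$ and $(\boldsymbol\phi_i')$ are *equivalent* if $\boldsymbol\phi_i'=\pm\mathbf T\boldsymbol\phi_i$ for one invertible matrix $\mathbf T$ and arbitrary signs. The matrix changes coordinates, and the signs change no sensor's FIM.

### B. Admissible Selection Rules

A *rule* $R$ with budget $k\ge n$ assigns to every pool in $\mathbb R^n$ a sublist of at most $k$ sensors. Its only input is the list of vectors. It may use their order in any way.

**Definition 1 (Admissible Rule):** A rule is *admissible with efficiency* $\gamma\in(0,1]$ if it has the following properties.

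- **(A1) Coordinate-free.** It selects the same positions from equivalent pools.
- **(A2) Consistent.** If $R(\mathcal N)\subseteq\mathcal M\subseteq\mathcal N$, then $R(\mathcal M)=R(\mathcal N)$.
- **(A3) Efficient.** For every pool,
$$\det\mathbf F(R(\mathcal N))\ge\gamma^n\max_{\mathcal S\subseteq\mathcal N,\ |\mathcal S|\le k}\det\mathbf F(\mathcal S).\tag{1}$$

The efficiency may depend on $n$ and $k$. Allowing it to depend on $N$ would add nothing, since (A2) lets us restrict any pool to the at most $2k$ sensors that are selected or belong to a fixed optimum.

All results below remain valid when pools and transformations are restricted to rational entries. Statements about polynomial time refer to that setting, with binary encoding.

Table I shows that any two of the three properties are easy to obtain. Ties are always broken in favor of the first candidate.

**TABLE I. Properties of Selection Rules for $k=n\ge2$**

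| Rule | (A1) | (A2) | (A3) | Polynomial time |
|---|---|---|---|---|
| Unregularized greedy [3], [4] | no | yes | yes | yes |
| `Ratio` [1] | yes | no | yes | yes |
| First basis in the list | yes | yes | no | yes |
| First optimal basis | yes | yes | yes | only if P = NP |

`Ratio` satisfies (A1) because its decisions depend only on the numbers $\boldsymbol\phi_i^{\mathrm T}\mathbf F^{-1}(\mathcal N)\boldsymbol\phi_j$ and are unaffected by signs. It inherits efficiency $1/n$ from [4, Theorem 3].

## III. Algorithm Design: Taking the Reference From the Pool

### A. An Admissible Algorithm

Algorithm 1 replaces the full FIM by a few reference sensors, and keeps them in the selection. Line 3 is the familiar determinant sweep used to initialize barycentric spanners [16]. Here its starting directions come from the pool.

**Algorithm 1: Reference Selection.**

*Input:* a pool $\mathcal N$ and a budget $k\ge n$. Put $s=\max\{1,2n-k\}$.

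1. For $j=s+1,\ldots,n$, let $\mathbf r_j$ be the first sensor outside the span of $\mathbf r_{s+1},\ldots,\mathbf r_{j-1}$.
2. Let $(\mathbf b_1,\ldots,\mathbf b_s)$ be the first tuple, in lexicographic order of positions, that maximizes $|\det(\mathbf b_1,\ldots,\mathbf b_s,\mathbf r_{s+1},\ldots,\mathbf r_n)|$.
3. For $j=s+1,\ldots,n$, let $\mathbf b_j$ be the first $\boldsymbol\phi\in\mathcal N$ that maximizes $|\det(\mathbf b_1,\ldots,\mathbf b_{j-1},\boldsymbol\phi,\mathbf r_{j+1},\ldots,\mathbf r_n)|$.
4. Let $\mathcal S$ consist of all the sensors $\mathbf r_j$ and $\mathbf b_j$.
5. While $|\mathcal S|<\min\{k,N\}$, add the first unselected maximizer of $\boldsymbol\phi^{\mathrm T}\mathbf F^{-1}(\mathcal S)\boldsymbol\phi$.

*Output:* $\mathcal S$.

**Theorem 1:** Algorithm 1 is admissible with efficiency $1/k$. It uses $\mathcal O(N^sn^3+Nkn^2)$ arithmetic operations. For $k\ge2n-1$, this is $\mathcal O(Nkn^2)$ and the algorithm runs in polynomial time.

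*Proof:* Line 4 collects at most $2n-s\le k$ sensors. Every comparison is preserved by equivalence, which gives (A1). Each choice is the first maximizer of a score determined by earlier choices, and every chosen sensor is retained. Induction over the choices gives (A2).

The maxima in lines 2 and 3 are positive because the pool spans $\mathbb R^n$. Let $g_j(\boldsymbol\phi)$ be the coefficient of $\mathbf b_j$ when $\boldsymbol\phi$ is expanded in the basis formed at the moment $\mathbf b_j$ is chosen. Cramer's rule and maximality give $|g_j|\le1$ on $\mathcal N$. Also $g_j(\mathbf b_j)=1$, and $g_j(\mathbf b_i)=0$ for $i<j$.

Let $\mathbf G$ have rows $g_j$ and let $\mathbf B$ have columns $\mathbf b_j$. Then $\det(\mathbf G\mathbf B)=1$. If $|\mathcal T|\le k$, the diagonal entries of $\mathbf G\mathbf F(\mathcal T)\mathbf G^{\mathrm T}$ are at most $k$. Hadamard's inequality yields
$$\det\mathbf F(\mathcal T)\le k^n(\det\mathbf B)^2\le k^n\det\mathbf F(\mathcal S).$$

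Line 2 costs $\mathcal O(N^sn^3)$, and every other choice costs $\mathcal O(Nn^2)$. Exact rational linear algebra keeps all bit lengths polynomial. ∎

### B. The Exact Threshold for Greedy Procedures

Call a procedure *intrinsic greedy* if each step picks the first maximizer of a score over the pool, or over its unpicked part, and the following conditions hold:

- the score depends only on the candidate vector and the vectors picked earlier;
- comparisons between scores are unchanged when an invertible matrix is applied to all vectors.

The output is the set of picked sensors. Algorithm 1 is of this type when $k\ge2n-1$.

**Proposition 1:** No intrinsic greedy procedure with budget $n\le k\le2n-2$ has positive efficiency.

*Proof:* Take $2n-1$ vectors, any $n$ of which are independent, and multiply the first $n-1$ by $t>0$. While at most $n-2$ distinct sensors have been picked, any two unpicked ones are swapped by an invertible map that fixes all picks. Their scores are therefore equal, so each new pick is the first unpicked sensor.

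Consequently, at most $n-1$ of the last $n$ sensors are selected. As $t\to0$, the determinant of the selected FIM tends to zero. The last $n$ sensors keep the optimum bounded away from zero. ∎

This argument depends on the sequential form of the procedure. The next section treats arbitrary rules.

## IV. Theoretical Performance Analysis

### A. Influence of a Rejected Sensor: A Toy Example

Let $k=n=2$ and take the sensors $(8,9)$, $(10,0)$, $(0,10)$ and $(5,-5)$. In dimension two, the first score used by `Ratio` is proportional to $\sum_j\det(\boldsymbol\phi_i,\boldsymbol\phi_j)^2$. These sums are $21725$, $20600$, $18900$ and $12225$. The algorithm picks sensor 1 and then sensor 2, for a volume of 90.

Now delete the rejected sensor 4. The sums become $14500$, $18100$ and $16400$. The algorithm picks sensors 2 and 3, for a volume of 100.

### B. Exact Optimality for $k=n$

We first describe a selection that (A1) and (A2) forbid.

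**Definition 2 (Ambiguous Basis):** A basis $\mathcal C$ of a pool $\mathcal U$ is *ambiguous in* $\mathcal U$ if there are $\mathbf x,\mathbf x'\in\mathcal U\setminus\mathcal C$ such that $\mathcal C+\mathbf x$ and $\mathcal C+\mathbf x'$ are equivalent, but $\mathbf x$ and $\mathbf x'$ occupy different positions in these two lists.

For pools $\mathcal U_1,\ldots,\mathcal U_q$ in $\mathbb R^m$, let $\mathcal U_1\oplus\cdots\oplus\mathcal U_q$ be their concatenation, with $\mathcal U_j$ placed in the $j$th coordinate block of $\mathbb R^{mq}$.

**Lemma 1:** Let $R$ be admissible and let $\mathcal S=R(\mathcal U_1\oplus\cdots\oplus\mathcal U_q)$. If $\mathcal S\cap\mathcal U_j$ has exactly $m$ sensors, then it is a basis of $\mathcal U_j$ that is not ambiguous.

*Proof:* It is a basis because $\mathcal S$ spans. Suppose $\mathbf x,\mathbf x'$ make it ambiguous. Then $\mathcal S+\mathbf x$ and $\mathcal S+\mathbf x'$ are equivalent under a block-diagonal map. By (A2), the rule rejects exactly $\mathbf x$ from the first and exactly $\mathbf x'$ from the second. Their positions differ, contradicting (A1). ∎

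The next lemma pads a pool with attenuated copies of its own sensors.

**Lemma 2:** Let $\mathcal Y$ be a pool in $\mathbb R^m$, let $\Gamma\subset(0,1)$ be finite, and let $0<\theta\le1$. Let $\Lambda$ be the set of products of elements of $\Gamma$ that are at least $\theta^2$, allowing repetitions and the empty product.

There is a pool $\mathcal U\supseteq\mathcal Y$, consisting of vectors $\lambda\mathbf y$ with $\lambda\in\Lambda$ and $\mathbf y\in\mathcal Y$, with the following property. If a basis $\mathcal C$ is not ambiguous in $\mathcal U$ and $\operatorname{vol}(\mathcal C)\ge\theta\Delta(\mathcal Y)$, then

1. $\mathcal C\subseteq\mathcal Y$, and
2. no exchange within $\mathcal Y$ multiplies $\operatorname{vol}(\mathcal C)$ by $1/\lambda$ with $\lambda\in\Gamma$.

*Proof:* See Appendix A. ∎

An exchange-optimal basis need not have maximum volume. A consistent rule, however, cannot stop at such local optima.

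**Lemma 3:** Suppose a rule with $k=n$ satisfies (A2) and returns an exchange-optimal basis of every pool. Then it returns a basis of maximum volume of every pool.

*Proof:* See Appendix B. ∎

**Theorem 2:** Let $R$ be admissible with $k=n$ and any efficiency $\gamma>0$. Then
$$\operatorname{vol}(R(\mathcal N))=\Delta(\mathcal N)\quad\text{for every pool }\mathcal N.\tag{2}$$
In particular, no polynomial-time algorithm computes such rules in all dimensions unless P = NP.

*Proof:* By (A3), the rule always returns a basis. Suppose that in some pool $\mathcal Y$ an exchange multiplies the volume of $R(\mathcal Y)$ by $1/\lambda>1$. Apply Lemma 2 with $m=n$, $\Gamma=\{\lambda\}$ and $\theta=\gamma^{n/2}$, and put $\mathcal C=R(\mathcal U)$.

By Lemma 1 with $q=1$, the basis $\mathcal C$ is not ambiguous. By (1), its volume is at least $\theta\Delta(\mathcal Y)$. Hence $\mathcal C\subseteq\mathcal Y$, and (A2) gives $\mathcal C=R(\mathcal Y)$. This contradicts part 2 of Lemma 2.

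Thus $R$ always returns an exchange-optimal basis, and Lemma 3 gives (2). Finding a basis of maximum volume is NP-hard [9], as also follows from Lemma 4 below. ∎

**Remark 1 (How much invariance is needed?):** For a rule on real pools, the matrices that preserve its selections form a group. The orthogonal group is a maximal subgroup of the real matrices of determinant $\pm1$ [17]. So (A1) follows from invariance under signs, orthogonal maps, dilations and any one invertible matrix that is not a multiple of an orthogonal matrix. The unregularized greedy method has all of these except the last. By Theorem 2, that one additional symmetry, together with (A2) and (A3), forces exact optimality at $k=n$.

### C. Intractability for $k>n$

For $k>n\ge2$, admissibility does not force optimality: Algorithm 1 keeps the first nonzero sensor, however poor it is. Nevertheless, a rule with few spare sensors must solve hard subproblems exactly.

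For a graph $G$ on $\{1,\ldots,p\}$, put
$$Q_G(\mathbf z)=\sum_iz_i-\sum_{\{i,j\}\in G}z_iz_j,\qquad\mathbf z\in\{0,1\}^p.$$
The maximum of $Q_G$ is the independence number $\alpha(G)$. Indeed, deleting one endpoint of each edge inside the support of $\mathbf z$ leaves an independent set of size at least $Q_G(\mathbf z)$.

**Lemma 4:** Let $m=p+1\ge2$. There are rational pools $\mathcal X_G\subseteq\mathcal Y_G$ in $\mathbb R^m$ and a number $\eta=m^{-\mathcal O(1)}$ with the following properties.

1. The pool $\mathcal X_G$ is computable from $G$ in polynomial time. It consists of a sensor $\mathbf e_0$ and sensors $\mathbf u_i(0),\mathbf u_i(1)$ for $1\le i\le p$.
2. Every vector of $\mathcal Y_G$ has bit length $m^{\mathcal O(1)}$.
3. Every basis of $\mathcal Y_G$ either has an exchange that multiplies its volume by at least $1+\eta$, or equals $(\mathbf e_0,\mathbf u_1(z_1),\ldots,\mathbf u_p(z_p))\subseteq\mathcal X_G$ with $Q_G(\mathbf z)=\alpha(G)$.

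*Proof:* See Appendix C. ∎

The pool $\mathcal Y_G$ is exponentially large and depends on an optimal solution. It is used only in the analysis.

**Theorem 3:** For each $n$, let $R_n$ be admissible with budget $k(n)\ge n$ and efficiency $\gamma(n)$. Suppose one polynomial-time algorithm computes all the $R_n$. Put
$$\omega(n)=(k(n)-n+1)\log_2\bigl(2/\gamma(n)\bigr).$$

(a) If $\omega(n)\le n^{1-\delta}$ for some $\delta>0$ and all large $n$, then NP ⊆ P/poly.

(b) There is an absolute constant $c$ such that, if $\omega(n)\le n/(\log_2n)^c$ for all large $n$, then the independence number of $p$-vertex graphs has circuits of size $2^{\mathcal O(\sqrt p)}$.

By the sparsification lemma [18], the conclusion of (b) contradicts the nonuniform exponential time hypothesis, which states that 3-SAT has no circuits of size subexponential in the number of variables.

*Proof:* Let $m=p+1$ and $n=mq$. Write $w=k-n$ and $\ell=\lceil\log_2(2/\gamma)\rceil$. We show that, for a sufficiently large absolute constant $c_0\ge2$, the condition
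$$(w+1)\,\ell\,m^{c_0}\log_2n\le q\tag{3}$$
yields circuits of size $n^{\mathcal O(1)}$ for $\alpha$ on $p$-vertex graphs. Note that (3) implies $w\le q/4$, $k\le2n$ and $\ell\le n$.

*Step 1: Padding.* For each graph $G$, apply Lemma 2 to $\mathcal Y_G$ with $\theta=2^{-4m\ell}$. Let $\Gamma$ consist of all ratios of volumes of two bases of $\mathcal Y_G$ that are at most $1/(1+\eta)$. Call the resulting pool $\mathcal U_G$. Since its vectors are attenuated copies, $\Delta(\mathcal U_G)=\Delta(\mathcal Y_G)$.

Each element of $\Gamma$ has bit length $m^{\mathcal O(1)}$. A product of such elements that is at least $\theta^2$ has at most $\ell m^{\mathcal O(1)}$ factors. Hence every vector of every $\mathcal U_G$ can be written with $\ell m^{c_1}$ bits, for an absolute constant $c_1$.

*Step 2: Half of the blocks are solved.* Given graphs $G_1,\ldots,G_q$, let
$$\mathcal S=R_n(\mathcal U_{G_1}\oplus\cdots\oplus\mathcal U_{G_q}).$$
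Let $\mathcal S_j$ be its part in block $j$, viewed in $\mathbb R^m$, and put $\Delta_j=\Delta(\mathcal Y_{G_j})$. Since $\mathcal S$ spans, $|\mathcal S_j|\ge m$ for all $j$. Call block $j$ *tight* if $|\mathcal S_j|=m$. At most $w$ blocks are not tight.

The Cauchy–Binet formula gives $\det\mathbf F(\mathcal S_j)\le2^{|\mathcal S_j|}\Delta_j^2$. Suppose $b$ tight blocks have $\operatorname{vol}(\mathcal S_j)<\theta\Delta_j$. By (1),
$$\gamma^n\prod_j\Delta_j^2\le\prod_j\det\mathbf F(\mathcal S_j)\le2^k\theta^{2b}\prod_j\Delta_j^2.$$
Thus $\theta^{2b}\ge(\gamma/4)^n\ge2^{-2n\ell}$, which gives $b\le q/4$.

So at least $q/2$ blocks are tight and satisfy $\operatorname{vol}(\mathcal S_j)\ge\theta\Delta_j$. Call them *good*. By Lemmas 1, 2 and 4, in a good block $\mathcal S_j$ lies in $\mathcal X_{G_j}$ and encodes a maximizer of $Q_{G_j}$.

*Step 3: The other blocks have a short description.* Replace every tight block of $\mathcal S$ by the standard basis, and leave the other blocks unchanged. Call the resulting pool $\mathcal E$ the *record* of $(G_1,\ldots,G_q)$.

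The blocks that are not tight contain at most $w(m+1)$ sensors in total. Listing their block numbers and vectors determines the record. By (3), the number of records is at most
$$\bigl(1+q\,2^{\ell m^{c_1}}\bigr)^{w(m+1)}\le2^q.\tag{4}$$

For a record $\mathcal E$ and an index $j$, define a test $T_{\mathcal E,j}$ on graphs. Given $G$, it replaces block $j$ of $\mathcal E$ by $\mathcal X_G$ and runs $R_n$. If the selection in that block has the form $(\mathbf e_0,\mathbf u_1(z_1),\ldots,\mathbf u_p(z_p))$, it outputs $Q_G(\mathbf z)$. Otherwise it outputs zero. Each test has circuits of size $n^{\mathcal O(1)}$, and its output never exceeds $\alpha(G)$.

Suppose a tuple has record $\mathcal E$ and block $j$ is good. By (A2), the rule selects $\mathcal S$ from the pool $\mathcal S\cup\mathcal X_{G_j}$. A block-diagonal map that normalizes the other tight blocks turns this pool into the one used by the test. By (A1),
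$$T_{\mathcal E,j}(G_j)=\alpha(G_j).\tag{5}$$

*Step 4: Few tests cover all graphs.* This step is a covering argument in the style of [19], [20]. Let $\mathcal G$ be any nonempty family of graphs on $\{1,\ldots,p\}$. We claim that some test is correct on at least $1/16$ of $\mathcal G$.

Suppose not, and draw $G_1,\ldots,G_q$ independently and uniformly from $\mathcal G$. For a fixed $\mathcal E$, the probability that (5) holds for at least $q/2$ indices is less than $2^q16^{-q/2}=2^{-q}$. By (4), the probability that this happens for some record is less than one. But Steps 2 and 3 show that it happens for every tuple. This proves the claim.

Apply the claim repeatedly to the graphs not yet covered. There are at most $2^{p^2}$ graphs, so $\mathcal O(p^2)$ tests cover them all. The maximum of their outputs is $\alpha(G)$, which gives the required circuits.

*Step 5: Parameters.* We have $(w+1)\ell\le2\omega(n)$. For (a), take $n=m^a$ with a fixed integer $a\ge(c_0+2)/\delta$. Then (3) holds for large $m$, and the circuits have polynomial size. For (b), take $q=2^{\lceil\sqrt m\rceil}$ and $c=2c_0+4$. Since $m\le(\log_2n)^2$, condition (3) again holds for large $m$. ∎

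## V. Discussions

The results also measure how much of the ground set an algorithm must consult.

**Remark 2 (Can the full FIM be replaced by a few reference sensors?):** Suppose an algorithm selects $n$ sensors with efficiency $\gamma$ and names at most $w\le n$ further sensors as references. Suppose the combined set satisfies (A1) and (A2). By Cauchy–Binet, any $2n$ sensors have FIM determinant at most $4^n\Delta(\mathcal N)^2$. The combined set is therefore an admissible rule with budget $n+w$ and efficiency $\gamma/4$.

By Theorem 3, polynomial time and $\gamma=1/\mathrm{poly}(n)$ are incompatible with $w\le n^{1-\delta}$, unless NP ⊆ P/poly. On the other hand, the basis $\mathbf b_1,\ldots,\mathbf b_n$ of Algorithm 1 with $s=1$ has efficiency $1/n$ and uses $n-1$ references. Under the same assumption, the $N-n$ rejected sensors consulted by `Ratio` can thus be reduced to $n-1$, but not to $n^{1-\delta}$.

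Several questions remain open. For arbitrary rules, we do not decide whether the polynomial-time threshold is $k=(2-o(1))n$, as it is for intrinsic greedy procedures. We do not claim that the efficiency $1/k$ of Algorithm 1 is best possible. The results also do not cover randomized rules whose invariance holds only in distribution.

## VI. Conclusion

The change of basis in [1] removes dependence on coordinates by introducing dependence on rejected sensors. For deterministic rules with a positive guarantee and $k=n$, only exact D-optimization avoids both dependences. Unless NP ⊆ P/poly, avoiding both with inverse-polynomial efficiency remains intractable with $n^{1-\delta}$ spare sensors. With $n-1$ spare sensors, it is possible at the complexity of the fast `Ratio` algorithm.

## Appendix A: Proof of Lemma 2

We use the following criterion. Two spanning lists of $m+1$ vectors in $\mathbb R^m$ are equivalent if they satisfy nontrivial linear relations whose coefficients agree in absolute value at each position. Indeed, after sign changes their matrices have the same kernel, so they differ by an invertible left factor.

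*Construction.* Write $\mathcal Y=(\mathbf y_1,\ldots,\mathbf y_M)$, and say that its entries have *level* 1. The set $\Lambda$ is finite. Process its elements $\lambda<1$ in decreasing order. For each one, insert a *run* $(\lambda\mathbf y_1,\ldots,\lambda\mathbf y_M)$ of level $\lambda$ into every gap of the current list, including both ends. Let $\mathcal U$ be the final list. It has the following property.

**(P)** Suppose an entry $\mathbf c$ has level $\lambda$, and let $\mu\in\Lambda$ with $\mu<\lambda$. Then every $\mu\mathbf y_b$ occurs on each side of $\mathbf c$ with no entry of level at least $\lambda$ in between.

*Part 1.* Let $\lambda$ be the lowest level occurring in $\mathcal C$. Since $\operatorname{vol}(\mathcal C)\le\lambda\Delta(\mathcal Y)$, we have $\lambda\ge\theta$. Suppose $\lambda<1$, and take a run of level $\lambda$ that meets $\mathcal C$. Let $a$ be the number of level-1 entries before this run.

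We may assume that the run contains a member $\lambda\mathbf y_b$ of $\mathcal C$ with $b>a$. Otherwise, reverse both $\mathcal Y$ and $\mathcal U$, which preserves the construction and ambiguity. Take the least such $b$, and call that member $\mathbf c$.

The level-1 entry $\mathbf x=\mathbf y_b$ lies to the right of $\mathbf c$. It is parallel to $\mathbf c$, so it is not in $\mathcal C$. Let $\mathbf c'$ be the last member of $\mathcal C$ before $\mathbf x$, possibly $\mathbf c$ itself. We find an entry $\mathbf x'=\lambda\mathbf c'$ to the left of $\mathbf c$, with no member of $\mathcal C$ in between.

*Case i):* The level $\mu$ of $\mathbf c'$ is less than 1. Then $\theta^2\le\lambda\mu<\lambda$, so $\lambda\mu\in\Lambda$, and (P) supplies $\mathbf x'$.

*Case ii):* The entry $\mathbf c'=\mathbf y_{b'}$ has level 1. Then $a<b'<b$. Take $\mathbf x'=\lambda\mathbf y_{b'}$ from the run of $\mathbf c$. Each entry between $\mathbf x'$ and $\mathbf c$ either has level below $\lambda$, or belongs to this run and has index between $b'$ and $b$. By the minimality of $\lambda$ and $b$, none is in $\mathcal C$.

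In both cases $\mathbf x'\notin\mathcal C$, because it is parallel to $\mathbf c'$. Let $\mathbf c$ and $\mathbf c'$ have positions $i\le j$ in $\mathcal C$. In both $\mathcal C+\mathbf x$ and $\mathcal C+\mathbf x'$, entry $i$ equals $\lambda$ times entry $j+1$. The two lists are therefore equivalent. But $\mathbf x$ has position $j+1$ and $\mathbf x'$ has position $i$, so $\mathcal C$ is ambiguous. This contradiction shows that $\mathcal C\subseteq\mathcal Y$.

*Part 2.* Suppose exchanging $\mathbf c\in\mathcal C$ for $\mathbf y\in\mathcal Y$ multiplies the volume by $1/\lambda$, with $\lambda\in\Gamma$. Then $\operatorname{vol}(\mathcal C)/\lambda\le\Delta(\mathcal Y)$, so $\lambda\ge\theta$ and $\lambda\in\Lambda$.

By (P), there are copies $\mathbf x,\mathbf x'$ of $\lambda\mathbf y$ on opposite sides of $\mathbf c$, with no other member of $\mathcal C$ between them. By Cramer's rule, the coefficient of $\mathbf c$ in the expansion of $\lambda\mathbf y$ in $\mathcal C$ is $\pm1$. Swapping the positions of $\mathbf c$ and $\lambda\mathbf y$ therefore preserves the absolute coefficients of this relation. Thus $\mathcal C+\mathbf x$ and $\mathcal C+\mathbf x'$ are equivalent, and $\mathcal C$ is again ambiguous. ∎

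## Appendix B: Proof of Lemma 3

Let $\mathcal C$ be exchange-optimal in a pool $\mathcal N$. By Cramer's rule, every sensor has coordinates in $[-1,1]$ with respect to $\mathcal C$. This has two consequences.

- **(F1)** By Hadamard's inequality, $\operatorname{vol}(\mathcal C)\ge n^{-n/2}\Delta(\mathcal N)$.
- **(F2)** No member of $\mathcal C$ is interior to $\operatorname{conv}(\pm\mathcal N)$, because it maximizes its own coordinate functional over that set.

Suppose the lemma fails. Let $r$ be the minimum of $|R(\mathcal N)\setminus\mathcal D|$ over all pools $\mathcal N$ and all bases $\mathcal D\subseteq\mathcal N$ of larger volume than $R(\mathcal N)$. Exchange-optimality gives $r\ge2$.

Take a minimizing pair and put $\mathcal B=R(\mathcal N)$. By (A2), we may delete everything outside $\mathcal B\cup\mathcal D$, leaving $r$ rejected sensors. We write all vectors in the basis $\mathcal B$, which does not change ratios of volumes.

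For an $n\times r$ matrix $\mathbf P$, let $\mathcal N(\mathbf P)$ be the pool obtained by replacing the rejected vectors with the columns of $\mathbf P$, in the same positions. Call $\mathbf P$ *rejected* if $R(\mathcal N(\mathbf P))=\mathcal B$.

Each $n$-element sublist other than $\mathcal B$ corresponds to a nonempty square submatrix of $\mathbf P$. Its rows specify the members dropped from $\mathcal B$, and its columns specify the sensors added. The volume is the absolute determinant of that submatrix, which we call a *minor*. By the minimality of $r$,
$$\text{all minors of order less than }r\text{ of a rejected matrix are at most }1.\tag{6}$$
In particular, its entries lie in $[-1,1]$. We will construct a rejected matrix that violates this.

*Step 1: Removing ties.* The original rejected matrix $\mathbf P^*$ has a minor greater than 1. Choose $\lambda<1$ close to 1. Every $\mathbf P$ sufficiently near $\lambda\mathbf P^*$ also has a minor greater than 1, and its columns are interior to $\operatorname{conv}(\pm\mathcal N(\mathbf P^*))$.

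Such a $\mathbf P$ is rejected. To see this, insert each of its columns next to the corresponding column of $\mathbf P^*$. By (F2), no new sensor is selected, so (A2) shows that the selection is $\mathcal B$. Then delete the old columns.

Choose such a matrix $\mathbf P^0$ whose minors are distinct and different from 1. This excludes only the zeros of finitely many nonzero polynomials. By (6), its largest minor has order $r$. Let $\mathcal A$ be the row set of that minor, and write $d(\mathbf P)=|\det\mathbf P_{\mathcal A}|$. Then $\mathbf P^0$ satisfies the following open condition:

**(O)** We have $d(\mathbf P)>1$. All minors of order less than $r$ are less than 1. All other minors of order $r$ are less than $d(\mathbf P)$.

*Step 2: Changing one column.* Let $\mathbf P$ be rejected. Obtain $\mathbf P'$ by replacing a column $\mathbf y$ with $\mathbf x$, where $\|\mathbf x-\mathbf y\|_\infty<n^{-n}$. We claim that $\mathbf P'$ is rejected if each of its nonzero minors using this column satisfies one of the following:

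- (a) it is smaller than the corresponding minor of $\mathbf P$;
- (b) it has order less than $r$ and is less than 1;
- (c) its row set meets $\mathcal A$ and it is less than $d(\mathbf P')$.

Insert $\mathbf x$ next to $\mathbf y$ in $\mathcal N(\mathbf P)$, and let $\mathcal C$ be the selection from this enlarged pool. If $\mathbf x\notin\mathcal C$, then (A2) gives $\mathcal C=\mathcal B$, and deleting $\mathbf y$ proves the claim.

If $\mathcal C$ contains both $\mathbf x$ and $\mathbf y$, subtract $\mathbf y$ from $\mathbf x$ in its determinant. Hadamard's inequality gives $\operatorname{vol}(\mathcal C)<n^{-n}n^{n/2}$, contradicting (F1).

Otherwise $\mathcal C=R(\mathcal N(\mathbf P'))$, and $\mathcal C$ corresponds to a nonzero minor using $\mathbf x$. In case (a), exchanging $\mathbf x$ for $\mathbf y$ improves $\mathcal C$ in the enlarged pool. In case (b), the basis $\mathcal B$ is better and $|\mathcal C\setminus\mathcal B|<r$. In case (c), the basis $\mathcal D'$ corresponding to $d(\mathbf P')$ is better. The complements of $\mathcal C$ and $\mathcal D'$ in $\mathcal N(\mathbf P')$ both have size $r$ and share a member of $\mathcal B$, so $|\mathcal C\setminus\mathcal D'|<r$. Each case is a contradiction, which proves the claim.

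*Step 3: Removing the rows outside $\mathcal A$.* Multiplying these rows of $\mathbf P^0$ by any $t\in[0,1]$ preserves (O). By compactness, (O) holds within a fixed positive distance of this segment of matrices.

Take a large integer $L$ and perform rounds $j=1,\ldots,L$. In round $j$, update the columns one at a time. Set the entries in rows $\mathcal A$ to $1-j/L^2$ times their values in $\mathbf P^0$. Set the other entries to $1-j/L$ times their values in $\mathbf P^0$.

Each update has size at most $1/L$, and every intermediate matrix is within $\mathcal O(1/L)$ of the segment. For large $L$, all these matrices satisfy (O). Consider a nonzero minor using the updated column. If its order is less than $r$, it satisfies (b). If its order is $r$ and its row set equals or avoids $\mathcal A$, it satisfies (a). Otherwise it satisfies (c).

Step 2 therefore applies throughout. We obtain a rejected matrix $\mathbf P$ whose rows outside $\mathcal A$ vanish, with $d_0=d(\mathbf P)>1$.

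*Step 4: Shearing.* Let $\mathbf p_1,\mathbf p_2$ be the first two columns of $\mathbf P$. Since $d_0>0$, we can put $\kappa=3/\|\mathbf p_2\|_\infty$. For a new large integer $L$, apply the following update $L$ times to the first column:
$$\mathbf y\longmapsto(1-L^{-2})\mathbf y+(\kappa/L)\mathbf p_2.$$

Suppose the current matrix is rejected. The update has size at most $(1+\kappa)/L$. The minor $d$ decreases strictly, so it satisfies (a), and it stays at least $(1-1/L)d_0$. Every other nonzero minor has order less than $r$ and rows in $\mathcal A$. By multilinearity and (6), its new value is at most $1+\kappa/L$. For large $L$ this is less than $(1-1/L)d_0$, so (c) holds.

By Step 2, all the resulting matrices are rejected. As $L\to\infty$, the final first column tends to $\mathbf p_1+\kappa\mathbf p_2$, which has an entry of absolute value at least 2. Since $r\ge2$, this contradicts (6). ∎

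## Appendix C: Proof of Lemma 4

Index the coordinates by $0,\ldots,p$, and put
$$\tau=\frac1{2m},\qquad H=2m^3,\qquad\varepsilon=\frac{\tau}{12m^3H^3},\qquad\eta=\frac{\varepsilon^2\tau}{4}.$$
For $\zeta\in\{0,1\}$ and an affine function $h(\mathbf z)=\beta_0+\sum_i\beta_iz_i$, define
$$\mathbf u_i(\zeta)=\mathbf e_i+\zeta\Bigl(\varepsilon^2\mathbf e_i+\varepsilon\mathbf e_0+\varepsilon\sum_{j:\{i,j\}\in G}\mathbf e_j\Bigr),$$
$$\mathbf v(h)=(1+\varepsilon^2\beta_0)\mathbf e_0-\varepsilon\sum_{i=1}^p\beta_i\mathbf e_i.$$
Say that $\mathbf u_i(\zeta)$ has *type* $i$ and $\mathbf v(h)$ has type 0. The pool $\mathcal X_G$ lists $\mathbf v(0)=\mathbf e_0$ followed by $\mathbf u_1(0),\mathbf u_1(1),\ldots,\mathbf u_p(0),\mathbf u_p(1)$. This gives part 1.

*The additional sensors.* Write $Q=Q_G$ and $\alpha=\alpha(G)$. Fix a maximizer $\mathbf z^*$ of $Q$, and let $D(\mathbf z)$ be the Hamming distance from $\mathbf z$ to $\mathbf z^*$. Put $h_{\mathbf z^*}=0$.

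For $\mathbf z\ne\mathbf z^*$, let $i$ be the first coordinate where they differ, and obtain $\mathbf z^+$ from $\mathbf z$ by flipping that coordinate. Set
$$a=\alpha-2\tau D(\mathbf z)-Q(\mathbf z),\qquad a^+=\alpha-2\tau D(\mathbf z)+\tau-Q(\mathbf z^+).$$
Both numbers lie in $[-1,m^2]$. For $\mathbf y\in\{0,1\}^p$, define
$$h_{\mathbf z}(\mathbf y)=a+(a^+-a)|y_i-z_i|-(m^2+1)\sum_{j\ne i}|y_j-z_j|.$$
This is affine, since $|y_j-z_j|$ equals $y_j$ or $1-y_j$. It takes the value $a$ at $\mathbf z$, the value $a^+$ at $\mathbf z^+$, and values at most $-1$ elsewhere on the cube. Its coefficients are integer multiples of $\tau$ with absolute value at most $H$.

Form $\mathcal Y_G$ by appending $\mathbf v(h_{\mathbf z})$ to $\mathcal X_G$ for every $\mathbf z\ne\mathbf z^*$. Part 2 follows. It remains to prove part 3.

*Bases missing a type.* If a basis has no sensor of type $i$, the $i$th coordinate of each of its members is at most $\varepsilon H$ in absolute value. The pool contains $\mathbf e_i$. Its expansion in this basis must have a coefficient of absolute value at least $1/(m\varepsilon H)\ge2$. The corresponding exchange at least doubles the volume.

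*Bases with one sensor of each type.* Such a basis consists of some $\mathbf v(h_{\mathbf z})$ and $\mathbf u_1(y_1),\ldots,\mathbf u_p(y_p)$. Define its *score* as $\sigma=Q(\mathbf y)+h_{\mathbf z}(\mathbf y)$. Write the matrix with these columns as $\mathbf I+\mathbf E$. Direct substitution gives
$$\operatorname{tr}\mathbf E-\sum_{i<j}E_{ij}E_{ji}=\varepsilon^2\sigma.$$

Expand $\det(\mathbf I+\mathbf E)$ in the principal minors of $\mathbf E$. The terms $E_{ii}E_{jj}$ contribute at most $m^2\varepsilon^4H^2$ in absolute value. The principal minors of order $t\ge3$ contribute at most $(m\varepsilon H)^t$. Hence
$$\bigl|\det(\mathbf I+\mathbf E)-1-\varepsilon^2\sigma\bigr|\le3(m\varepsilon H)^3=\varepsilon^2\tau/4.\tag{7}$$

Since $|\sigma|\le m^2+mH$, the determinant lies in $[1/2,2]$. By (7), an exchange that preserves types and raises the score by at least $\tau$ multiplies the volume by at least $1+\eta$. Such an exchange exists in each of the following cases.

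*Case i):* $\mathbf z=\mathbf z^*$ and $Q(\mathbf y)<\alpha$. The score is at most $\alpha-1$. Switching to $\mathbf v(h_{\mathbf y})$ gives the score $\alpha-2\tau D(\mathbf y)\ge\alpha-1+2\tau$.

*Case ii):* $\mathbf z\ne\mathbf z^*$ and $\mathbf y=\mathbf z$. Changing $\mathbf y$ to $\mathbf z^+$ exchanges one sensor and raises the score by $\tau$.

*Case iii):* $\mathbf z\ne\mathbf z^*$ and $\mathbf y=\mathbf z^+$. The score is $\alpha-2\tau D(\mathbf y)-\tau$. Switching to $\mathbf v(h_{\mathbf y})$ raises it by $\tau$, including when $\mathbf y=\mathbf z^*$.

*Case iv):* $\mathbf z\ne\mathbf z^*$ and $\mathbf y\notin\{\mathbf z,\mathbf z^+\}$. Switching to $\mathbf v(0)$ raises the score by at least 1.

The only remaining bases have $\mathbf z=\mathbf z^*$ and $Q(\mathbf y)=\alpha$. They lie in $\mathcal X_G$ and have the form stated in part 3. ∎
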